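# Three Outcome Scales Force Linearity in Synthesized Difference in Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesized Difference in Differences (SDD) carries a trial's conditional average treatment effect to excluded patients by assuming that the effect is a linear combination of a few observational regressions. We ask what is gained by allowing an arbitrary function of those regressions. Generically, nothing is gained once the assumption must survive a rescoring of the outcome. Take $k$ generic smooth regressions and at least $k+1$ continuous covariates. If the effect is a measurable function of the regressions on three scales, one a mixture of the other two, then all three functions are affine with the same slope. Neither three nor $k+1$ can be lowered. With $k+2$ scales, the error of one linear adjustment is within a constant factor of the error of the best nonlinear adjustments, fitted separately on each scale. SDD with an intercept therefore extrapolates under a nonparametric assumption while using the trial at the parametric rate.

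## 1 Introduction

A randomized clinical trial (RCT) identifies the conditional average treatment effect (CATE) only for the kinds of patients it admits. Observational data cover everyone else, but their regressions are confounded. Strobl and Lasko [15] connect the two sources with SDD. They regress the outcome on the covariates in each observational treatment group, before and after treatment. The trial then selects a linear combination of the four regressions.

Linearity does all of the extrapolating, and it looks like a convenience. A clinician may accept that patients with the same four regressions benefit equally, yet doubt that the relation is linear. An unrestricted relation seems useless, however, because excluded patients can have regression values that never occur in the trial.

The outcomes analyzed in [15] suggest a way forward. They are ordinal symptom ratings, so their numerical scores are conventions. The levels mild, moderate and severe can be scored $(0,z,1)$ for any $z$ between zero and one. An assumption about patients should not hinge on one choice of $z$.

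> **Question.** Suppose that the observational regressions determine the CATE on several outcome scales, through an unknown function that may change with the scale. How much more general is this than linear adjustment?

We show that it is no more general, provided that covariates outnumber regressions and the regressions are generic. A nonlinear adjustment can then be correct for at most two values of $z$. We also prove an approximate version that loses only a constant factor. Neither result assumes smoothness of the CATE or of the adjustment.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the two kinds of adjustment, and Section 5 compares them. Section 6 gives examples showing where the comparison fails, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Potential Outcomes

Let $Y_M(t)$ be the potential outcome under treatment $t\in\{0,1\}$, before ($M=0$) or after ($M=1$) administration. Let $T$ be the assigned treatment and $X\in\mathbb R^d$ the covariates.

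**Assumption 1.** The observational covariates take values in a bounded connected open set $\Omega$ with $C^\infty$ boundary. Their density lies between two positive constants on $\Omega$.

**Assumption 2.** The trial covariates have a bounded density with support $\mathcal S_R\subseteq\bar\Omega$. A fair coin assigns treatment in the trial. The potential outcomes have the same law given $X$ in both populations.

The set $\mathcal S_R$ may be arbitrarily small. We write $\|\cdot\|$ for the $L^2$ norm in the observational population.

A *scale* is a nondecreasing function $g:\mathbb R\to[0,1]$. On this scale, the observational regressions and the CATE are
$$\mu^g_{Mt}(x)=\mathbb E\big(g(Y_M(t))\mid X=x,T=t\big),\qquad f_g(x)=\mathbb E\big(g(Y_1(1))-g(Y_1(0))\mid X=x\big).$$
Both are linear in $g$.

## 3 Related Work

One group of methods extrapolates through a parametric link between the datasets. Kallus et al. [7] model the confounding bias linearly, and SDD reweights the regressions linearly [15]. Li [9] calibrates the observational contrast by least squares on a fixed basis and, under misspecification, targets the resulting projection. These papers choose the form of the link. We derive it.

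A second group studies invariance to the outcome scale [2]. The closest question to ours is that of Roth and Sant'Anna [14]. They show that parallel trends holds on all monotone scales exactly when it holds for distribution functions. Their relation is linear with known coefficients from the start. Ours is unknown and may be refitted on every scale.

A third group characterizes linear opinion pools. Aczél and Wagner [1] and McConway [11] show that eventwise pooling over three or more alternatives is essentially linear. Their rules are defined on all profiles of distributions, and the argument reduces to Pexider's equation
$$\phi_1(a)+\phi_2(b)+\phi_3(-a-b)=0,\qquad a,b\in\mathbb R^k .$$
We borrow this reduction. Radó and Baker [13] solve the equation on connected open sets of pairs $(a,b)$, and Christ [4] treats approximate solutions on balls. These domains have dimension $2k$. Charalambides [3] obtains exact and approximate results when $a$ and $b$ range independently over a suitably curved hypersurface, which gives dimension $2k-2$.

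A clinical population supplies only a $d$-dimensional set of pairs, with no product structure. We prove rigidity for generic sets down to the optimal dimension $k+1$, together with an $L^2$ stability bound that is linear in the error. The earlier results do not cover generic sets with $k<d<2k$. Flat sets in that range are not rigid (Proposition 2), so the proof has to use curvature.

## 4 Linear and Nonlinear Adjustment

Let $H_g:\bar\Omega\to\mathbb R^k$ list $k$ fixed linear combinations of the four regressions. Three choices are of interest:

- With $k=4$, we keep all four regressions.
- With $k=3$, we take $H_g=(-\mu^g_{01},-\mu^g_{10},\mu^g_{00})$ and replace $f_g$ by $f_g-\mu_{11}^g$. This is the formulation in [15].
- With $k=1$, we keep the contrast $\mu^g_{11}-\mu^g_{10}$, as in [9].

Fix two scales $g_0,g_1$ and put $g_z=(1-z)g_0+zg_1$. Abbreviating the subscript $g_z$ to $z$ gives
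$$f_z=(1-z)f_0+zf_1,\qquad H_z=(1-z)H_0+zH_1. \tag{1}$$
For an outcome with three levels, the two threshold indicators produce the scorings $(0,z,1)$. We assume that $H_0,H_1\in C^\infty(\bar\Omega;\mathbb R^k)$. The functions $f_0,f_1\in L^2$ are arbitrary.

For a finite set $Z\subset[0,1]$, define the *nonlinear* and *linear* errors
$$\mathcal N^2=\sum_{z\in Z}\ \min_{\Phi_z\text{ Borel}}\|f_z-\Phi_z(H_z)\|^2,\qquad 
\mathcal L^2=\min_{\beta,(c_z)}\sum_{z\in Z}\|f_z-c_z-\beta^\top H_z\|^2 .$$
Clearly $\mathcal N\le\mathcal L$. We write $\mathcal L_K$ when the norms defining $\mathcal L$ are restricted to a set $K$.

We say that a property holds for *generic* regressions if, for every smooth pair $(H_0,H_1)$, it holds for $(H_0,H_1)+p$ for Lebesgue almost every polynomial map $p$ of degree at most $(k+4)(2k+3)$. This is prevalence in the sense of [6]. An arbitrarily small random perturbation thus achieves the property with probability one.

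## 5 Linearity from Rescoring

### 5.1 Generic Regressions

**Theorem 1.** *Let $d\ge k+1$ and let Assumption 1 hold. For generic regressions, the following statements hold simultaneously for all finite $Z\subset[0,1]$.*

*(a) If $|Z|\ge3$, there is an open set $\Omega_Z\subseteq\Omega$ of probability one such that $\mathcal L_K\le C_K\mathcal N$ for every compact $K\subset\Omega_Z$.*

*(b) If $|Z|\ge k+2$, then $\mathcal L\le C\mathcal N$.*

*The set $\Omega_Z$ and the constants do not depend on $(f_0,f_1)$. Moreover, for every $z$, the constant function and the components of $H_z$ are linearly independent on every set of positive measure.*

For the formulation in [15], part (a) needs four covariates and three scales, and part (b) needs five scales. The last sentence supplies the invertibility condition assumed there.

**Corollary 1.** *In the setting of Theorem 1, suppose that $f_z$ is a measurable function of $H_z$ for three values of $z$. Then there is one $\beta$ such that $f_z=c_z+\beta^\top H_z$ almost surely for every $z$.*

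*Proof.* Exhaust $\Omega_Z$ by increasing compact sets of positive measure. Part (a) gives an exact linear fit on each, and linear independence makes the coefficients agree. Equation (1) extends the fit to every $z$. ∎

With $k=3$, this is the linear adjustment assumption of [15], apart from an intercept and the signs. The signs $\beta\ge0$ follow if one $\Phi_z$ is nondecreasing in each argument. The intercept cannot be removed, since constants are functions of $H_z$.

The comparison extends to all scorings of an ordinal outcome.

**Corollary 2.** *Let the outcome have levels $0,\dots,N$ with $N\ge2$. Let $d\ge k+1$ and let Assumption 1 hold. Put $g^l=\mathbb 1\{y\ge l\}$. For generic $(H_{g^1},\dots,H_{g^N})$, there is a constant $C$ independent of the CATE such that*
$$\inf_\beta\ \sup_g\ \min_c\|f_g-c-\beta^\top H_g\|\le C\ \sup_g\ \min_\Phi\|f_g-\Phi(H_g)\|.$$

*Proof.* Call the supremum on the right $\varepsilon$. By Fubini's theorem, Theorem 1(b) applies to all pairs $(g^1,g^l)$ with $l\ge2$. Take $Z\supset\{0,1\}$. Each pair yields a slope that fits both of its scales within $C\varepsilon$. All these slopes fit $g^1$, so they differ by $O(\varepsilon)$ by linear independence. Finally, every scale is a constant plus $\sum_l\pi_lg^l$ with $\pi_l\ge0$ and $\sum_l\pi_l\le1$. ∎

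### 5.2 A Criterion for a Given Population

Genericity does not certify a particular population. The next result uses only the Jacobians $J_z=DH_z$, which the observational distribution identifies.

**Theorem 2.** *Let Assumption 1 hold and fix $z_*\in Z$. Suppose that, at every $x\in\bar\Omega$, each $J_z(x)$ with $z\in Z$ has rank $k$, and the kernels of $J_z(x)$ for $z\in Z\setminus\{z_*\}$ together span $\mathbb R^d$. Then $\mathcal L\le C\mathcal N$, with $C$ independent of $(f_0,f_1)$.*

### 5.3 Extrapolation

The extra scales enter only the assumption, so the analyst can work on a single scale $z\in Z$. Algorithm 1 is SDD with an intercept, fitted directly to trial outcomes as in [9]. Here $f_z$ is the CATE itself.

> **Algorithm 1.**
> 1. Estimate $H_z$ by $\widehat H$ from $n$ observational samples, truncating to the known bounds on $H_z$.
> 2. For each of $m$ independent trial patients, form $U_i=2(2T_i-1)g_z(Y_i)$ from the post-treatment outcome.
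> 3. Regress $U_i$ on $(1,\widehat H(X_i))$ by least squares. Return the fitted function $\widehat f$, truncated to $[-1,1]$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, along with the hypotheses of Theorem 1(b), Corollary 1 or Theorem 2. If the datasets are independent and $\mathbb E\|\widehat H-H_z\|^2\le r(n)^2$, then*
$$\mathbb E\|\widehat f-f_z\|^2\le C\big(\mathcal N^2+1/m+r(n)^2\big),$$
*where $C$ does not depend on $m$, $n$ or the CATE.*

The norm covers the excluded patients. The bias term $\mathcal N^2$ is the error of an oracle that knows the CATE for everyone and chooses any function of the regressions on each scale.

## 6 Examples

Consider an outcome with three levels whose observational conditional probabilities are bounded away from zero, and let $\mathbb P(T=1\mid X)=1/2$. Every pair $(f_0,f_1)$ of sufficiently small supremum norm is then a possible CATE. To see this, let $\nu_x$ be the signed measure of mass zero that integrates $g_0,g_1$ to $f_0(x),f_1(x)$. Give the two potential outcomes the same law among the treated. Among the untreated, give $Y_1(1)$ the law of $Y_1(0)$ plus $2\nu_x$. Small multiples of the examples below are therefore valid causal models.

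### 6.1 Too Few Scales or Covariates

**Proposition 1.** *Corollary 1 fails with two scales. If $d\le k$, there is also a nonempty $C^1$-open set of regressions on which $\mathcal N=0$ for every CATE and every $Z$.*

*Proof.* With two scales, choose two bounded nonlinear adjustments freely and extend by (1).

If $d\le k$, take $H_z(x)=h_z+\delta(x,0)$, where $\delta>0$ and $h_z$ is constant in $x$. For all $C^1$-nearby pairs, every $H_z$ with $z\in[0,1]$ is injective on $\bar\Omega$. Every function of $x$ is then a function of $H_z$. ∎

In the second case, the zero effect and a small bump supported outside $\mathcal S_R$ generate the same data. Consistent extrapolation is impossible.

### 6.2 Affine Regressions

Without curvature, there is an exact trade between scales and covariates.

**Proposition 2.** *Let $H_0,H_1$ be affine, with $d>k$ and $|Z|\ge2$. For almost every pair of slope matrices, a bound $\mathcal L\le C\mathcal N$ holds if and only if*
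$$(|Z|-1)(d-k)\ge d. \tag{2}$$

*Proof.* Almost every pair has all $J_z$, $z\in Z$, of rank $k$. If (2) fails, the row spaces for $z\ne z_*$ share a nonzero vector $\xi$. Then $f_z=(z-z_*)(\xi^\top x)^2$ has $\mathcal N=0<\mathcal L$.

Suppose that (2) holds. The hypotheses of Theorem 2 fail on an algebraic set, so it suffices to satisfy them once. Split the coordinates into $d-k$ nonempty blocks of size at most $|Z|-1$. On a block $(y_0,\dots,y_s)$, give $H_z$ the components $y_i-zy_{i-1}$ for $1\le i\le s$. This produces $k$ independent components in total. The kernel on the block is spanned by $(1,z,\dots,z^s)$, and any $s+1$ such vectors span the block. ∎

At $d=k+1$, affine regressions thus need $k+2$ scales to force linearity. Generic curved regressions need only three.

## 7 Conclusion

For generic regressions with enough covariates, linear adjustment is the only way in which the regressions can determine the CATE across outcome scales. A more flexible adjustment can improve the error across scales by at most a constant factor.

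The results have limits. The constants depend on the population and may be large. Designs in which all regressions depend on a single index, including the simulations in [15], are not generic. The assumption that $\mathcal N$ is small cannot be verified among excluded patients. We also have not determined whether Theorem 1(b) holds with fewer than $k+2$ scales.

## Appendix: Proofs

By Assumption 1, we may use Lebesgue measure in all $L^2$ bounds.

### A.1 A local inequality

Throughout A.1–A.3, let $d\ge k+1$ and $q=2k+2$.

**Lemma 1.** *There is a nonzero polynomial $Q$ in the partial derivatives of $(a_1,a_2)$ of orders $1,\dots,q$ with respect to $x_1,\dots,x_{k+1}$, with the following property. Let $a_1,a_2,a_3:\Omega\to\mathbb R^k$ be smooth with sum zero, and let $Q\ne0$ at $x^*$. Then there are balls $B_j$ centered at $a_j(x^*)$ and a constant $C$ such that*
$$\min_{\beta,(c_j)}\sum_{j=1}^3\|\phi_j(v)-c_j-\beta^\top v\|_{L^2(B_j)}\le C\|e\|,\qquad e=\sum_{j=1}^3\phi_j\circ a_j,$$
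*for all Borel $\phi_j$ with $\phi_j\circ a_j\in L^2(\Omega)$.*

*Proof.* We first bound the nonlinear part of $\phi_j$ against test functions. We then average along level sets to reach $L^2$.

**Step 1: a differential identity.** This step adapts the folklore dimension count by which generic webs have no abelian relations.

Suppose for now that the $\phi_j$ are smooth. Let $\alpha$ list the derivatives of $(a_1,a_2)$ named in the lemma. Let $\pi$ list the derivatives of the $\phi_j$ of orders $1,\dots,q$, evaluated at $a_j$. By the chain rule, the derivatives of $e$ of orders $1,\dots,q$ in $x_1,\dots,x_{k+1}$ form a vector $G(\alpha)\pi$, where $G$ is a polynomial matrix. Regard $\alpha$ and $\pi$ as free variables.

The vector $\pi$ has $3\binom{k+q}{k}-3$ entries. By the choice of $q$, the number of rows of $G$ is
$$\binom{k+1+q}{k+1}-1=3\binom{k+q}{k}-1 .$$
Put $R\pi=(\nabla\phi_1-\nabla\phi_3,\nabla\phi_2-\nabla\phi_3)$. The entry of $G(\alpha)\pi$ with multi-index $\gamma$ equals $(R\pi)^\top\partial^\gamma(a_1,a_2)$ plus terms involving only lower derivatives of $(a_1,a_2)$.

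This triangular form makes $(\alpha,\pi)\mapsto G(\alpha)\pi$ a submersion on $\{R\pi\ne0\}$. Its zero set there is a manifold of dimension $\dim\alpha-2$, whose projection to $\alpha$ is null. Hence $\ker G(\alpha)\subseteq\ker R$ for almost every $\alpha$.

Appending $R$ to $G$ therefore does not increase the rank over the field of rational functions. Clearing denominators gives $\Delta R=EG$ for a nonzero polynomial $\Delta(\alpha)$ and a polynomial matrix $E(\alpha)$. Wherever $\Delta\ne0$, we obtain
$$(\nabla\phi_j)\circ a_j-(\nabla\phi_3)\circ a_3=\mathcal D_je,\qquad j=1,2. \tag{3}$$
Here $\mathcal D_j$ is a linear differential operator of order at most $q$, with smooth coefficients that depend only on $(a_1,a_2)$.

Apply (3) to the new triple $(\partial_i\phi_1,0,-\partial_i\phi_3)$, whose sum is $(\mathcal D_1e)_i$. The case $j=2$ isolates $\nabla\partial_i\phi_3$, and the case $j=1$ then isolates $\nabla\partial_i\phi_1$. The same argument applies to $\phi_2$. Thus
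$$(\nabla^2\phi_j)\circ a_j=\mathcal D'_je,\qquad j=1,2,3, \tag{4}$$
for operators of order at most $2q$.

**Step 2: the polynomial $Q$.** Let $V_j$ be the vector field in the first $k+1$ coordinates whose components are the signed maximal minors of $\partial a_j/\partial(x_1,\dots,x_{k+1})$. The map $a_j$ is constant along $V_j$. Where $V_j\ne0$, this matrix has rank $k$ and its kernel is spanned by $V_j$.

For $i\ne j$, consider
$$\det\big(V_i,\ V_j,\ \mathrm{ad}_{V_i}V_j,\ \dots,\ \mathrm{ad}_{V_i}^{k-1}V_j\big), \tag{5}$$
where $\mathrm{ad}_VV'=[V,V']$. This is a polynomial in $\alpha$. To see that it is nonzero, use coordinates $(y,s)\in\mathbb R^k\times\mathbb R$ and take $a_i=y$ and $a_j=y-\gamma(s)$, with $\gamma(s)=(s,\dots,s^k)$. Then (5) equals $\pm\det(\gamma',\dots,\gamma^{(k)})\ne0$.

Define $Q$ as the product of $\Delta$ and the determinants (5). Fix a ball $B$ around $x^*$ with $\bar B\subset\Omega$ and $Q\ne0$ on $\bar B$. Each $a_j$ is a submersion there, so the Borel functions in the lemma are locally square integrable on $a_j(B)$. Pullback by a submersion is continuous on distributions. Mollifying the $\phi_j$ therefore proves (3) and (4) for these functions, as distributions on $B$.

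**Step 3: a weak bound.** Complete $a_j$ to local coordinates. This gives an open cube $W_j$ around $a_j(x^*)$ and a cutoff $\chi_j\in C_c^\infty(B)$ such that $\int\psi\,dv=\int(\psi\circ a_j)\chi_j\,dx$ for all $\psi$ supported in $W_j$.

Call a distribution $u$ on $W_j$ *small* if
$$|\langle u,\psi\rangle|\le C\|e\|\,\|\psi\|_{C^{2q}}\qquad\text{for all }\psi\in C_c^\infty(W_j).$$
Testing (4) against $(\psi\circ a_j)\chi_j$ and integrating by parts shows that $\nabla^2\phi_j$ is small.

Fix a product bump $\rho\in C_c^\infty(W_j)$ with integral one. Integrating one coordinate at a time writes every test function as $\psi=(\int\psi)\rho+\sum_i\partial_i\psi_i$, with $\psi_i\in C_c^\infty(W_j)$ and $\|\psi_i\|_{C^{2q}}\le C\|\psi\|_{C^{2q}}$. So a distribution with small gradient is a constant plus a small distribution. Using this twice gives $\beta_j$ and $c_j$ such that $\nabla\phi_j-\beta_j$ and $\phi_j-c_j-\beta_j^\top v$ are small.

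Now fix a bump with integral one supported in $B\cap\bigcap_ja_j^{-1}(W_j)$. Its pushforward under $a_j$ is a test function on $W_j$. Testing (3) against the bump gives $|\beta_j-\beta_3|\le C\|e\|$, so we may use one slope $\beta$. Testing the definition of $e$ then gives $|c_1+c_2+c_3|\le C\|e\|$, so we may take this sum to be zero.

Subtracting $c_j+\beta^\top v$ from each $\phi_j$ now leaves $e$ unchanged. We may thus assume that each $\phi_j$ is small.

**Step 4: chains of level curves.** Let $\Theta_j^t$ be the flow of $V_j$. A *word* $w=w_1\cdots w_s$ has letters in $\{1,2,3\}$, with no two consecutive letters equal. Put
$$\Gamma_w^t=\Theta_{w_s}^{t_s}\circ\cdots\circ\Theta_{w_1}^{t_1}.$$
Restrict $x$ to a neighborhood of $x^*$ and $t\in\mathbb R^k$ to a small cube, so that all paths with $s\le k$ remain in $B\cap\bigcap_ja_j^{-1}(W_j)$.

The function $u_j=\phi_j\circ a_j$ is constant along $V_j$. Hence $u_j(x)=e(\Theta_j^{t_1}x)-\sum_{l\ne j}u_l(\Theta_j^{t_1}x)$. Iterating gives
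$$u_j(x)=\sum_{s=1}^k(-1)^{s-1}\!\!\sum_{|w|=s,\ w_1=j}\!\!e(\Gamma_w^tx)\ +\ (-1)^k\!\!\sum_{|w|=k,\ w_1=j}\ \sum_{l\ne w_k}\phi_l\big(a_l(\Gamma_w^tx)\big). \tag{6}$$

We claim that, for $|w|=s\le k$ and $l\ne w_s$, the vectors
$$\partial_{t_1}\Gamma_w^tx^*,\ \dots,\ \partial_{t_s}\Gamma_w^tx^*,\ V_l(\Gamma_w^tx^*)$$
are independent for $t$ in a dense open set. The induction follows Krener's accessibility argument [8].

For $s=0$, the claim says that $V_l\ne0$. Given the claim for $s-1$, pushing forward by the last flow shows that $(t_1,\dots,t_s)\mapsto\Gamma_w^tx^*$ is an immersion on a dense open set. Its image is locally an $s$-dimensional manifold tangent to $V_{w_s}$. If $V_l$ were tangent to an open piece of this manifold, all brackets of the two fields would be tangent too. They span $k+1>s$ dimensions by (5), a contradiction. This proves the claim.

Choose $t^*$ at which the claim holds for all words of length $k$ and all admissible $l$. The vectors lie in $\mathbb R^{k+1}\times\{0\}$, where the kernel of $Da_l$ is spanned by $V_l$. Each map
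$$(x,t)\mapsto\big(x,a_l(\Gamma_w^tx)\big)$$
is therefore a diffeomorphism near $(x^*,t^*)$.

Average (6) against a smooth probability density supported sufficiently close to $t^*$, with $x$ in a small ball $B'$ around $x^*$. The terms containing $e$ have $L^2(B')$ norm at most $C\|e\|$, because the flows and their inverses have bounded Jacobians. After a change of variables, each remaining term equals $\int\phi_l(v)\psi_x(v)\,dv$, where $\psi_x\in C_c^\infty(W_l)$ is bounded in $C^{2q}$ uniformly in $x$. Its absolute value is at most $C\|e\|$ by Step 3.

Thus $\|\phi_j\circ a_j\|_{L^2(B')}\le C\|e\|$. Since $a_j$ is a submersion, the same bound holds for $\phi_j$ on a ball around $a_j(x^*)$. ∎

### A.2 Generic regressions

For distinct $z_1,z_2,z_3$, put $\lambda=(z_2-z_3,\,z_3-z_1,\,z_1-z_2)$ and $a_j=\lambda_jH_{z_j}$. Equation (1) gives
$$\textstyle\sum_ja_j=0,\qquad\sum_j\lambda_jf_{z_j}=0. \tag{7}$$
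Let $\Omega_z=\{x\in\Omega:\operatorname{rank}J_z(x)=k\}$ and $O_z=H_z(\Omega_z)$. Both sets are open.

**Lemma 2.** *Generic regressions have the following properties.*

1. *For every $z$, the set $\Omega_z$ is connected and has full measure.*
2. *For all distinct $z_1,z_2,z_3$ and every $v\in O_{z_1}$, there is $x^*\in\Omega$ with $H_{z_1}(x^*)=v$ and $Q\ne0$ at $x^*$.*
3. *For each $x\in\bar\Omega$, all but at most $k$ values of $z$ satisfy both $\operatorname{rank}J_z(x)=k$ and $H_z(x)\in O_z$.*

*Proof.* We use parametric transversality in the following form. Let $W$ be a manifold, and let $F(w,p)$ be a smooth map into a Euclidean space that is affine and onto in $p$ for each $w\in W$. If $A$ is semialgebraic of codimension at least $c$, then for almost every $p$ the set $\{w:F(w,p)\in A\}$ is a finite union of submanifolds of dimension at most $\dim W-c$. It is empty if this number is negative.

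Surjectivity below follows from Hermite interpolation. Polynomials of degree at most $\ell(q+1)-1$ realize arbitrary derivatives up to order $q$ at $\ell$ distinct points, and we use $\ell\le k+4$.

*Property 1.* Rank-deficient $k\times d$ matrices have codimension $d-k+1\ge2$. The triples $(z,x,x')$ with $x\ne x'$ and both points in $\Omega\setminus\Omega_z$ therefore form a set of dimension at most $2d-3$.

Fix $z$, and let $\sigma$ be the Hausdorff dimension of $\Omega\setminus\Omega_z$. The product inequality $\dim(A\times A)\ge2\dim A$ [10] gives $2\sigma\le\max(2d-3,\sigma)$, where the second entry accounts for the diagonal. Hence $\sigma<d-1$. A relatively closed set of such dimension is null and does not disconnect $\Omega$.

*Property 2.* Take $\ell=k+4$. Let $W$ consist of three distinct scales and $\ell$ distinct points. Require that $a_1$ take the same value at all the points and that $Q$ vanish at each. Since $Q$ involves only derivatives of positive order, these conditions have codimension at least $(\ell-1)k+\ell$. The solution set has dimension at most
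$$3+\ell d-(\ell-1)k-\ell=\ell(d-k)-1.$$
If $v\in O_{z_1}$, its level set contains a manifold of dimension $d-k\ge1$. If $Q$ vanished on this manifold, its distinct $\ell$-tuples would give solutions of dimension $\ell(d-k)$, a contradiction.

*Property 3.* Let $b\ge k$. We first show that the pairs $(A,A')$ of $k\times b$ matrices with $\operatorname{rank}(A+zA')<k$ for all $z$ have codimension at least $b+1$.

By Kronecker's canonical form [5], such a pair has a left null vector $\sum_{i=0}^sz^iw_i$ with linearly independent $w_0,\dots,w_s\in\mathbb R^k$. Given these vectors, matching powers of $z$ imposes $(s+2)b$ independent linear conditions. The vectors have $(s+1)k-1$ parameters up to a common scalar. The codimension is thus at least $(s+2)b-(s+1)k+1\ge b+1$.

Apply this to $J_z$ on $\Omega$, with $b=d$. Apply it also to the restriction of $J_z$ to the tangent space of $\partial\Omega$, in finitely many charts, with $b=d-1$. In both cases the codimension exceeds the dimension of the domain. At every $x$, some maximal minor is therefore a nonzero polynomial in $z$, with at most $k$ roots.

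Let $z$ avoid these roots. If $x$ is interior, then $x\in\Omega_z$. If $x\in\partial\Omega$, then $J_z(x)$ is onto even on the tangent space, so its kernel contains a vector transverse to the boundary. The level set through $x$ then enters $\Omega$ at points of $\Omega_z$. Hence $H_z(x)\in O_z$. ∎

### A.3 Proof of Theorem 1

Assume the properties in Lemma 2. If $\beta\ne0$, then $c+\beta^\top H_z$ has nonzero gradient on $\Omega_z$, so its zero set is null. This proves linear independence.

Let $\Phi_z(H_z)=\mathbb E(f_z\mid H_z)$. For a triple in $Z$, put $\phi_j(v)=\lambda_j\Phi_{z_j}(v/\lambda_j)$, a rescaling that preserves slopes. By (7),
$$\Big\|\sum_j\phi_j\circ a_j\Big\|=\Big\|\sum_j\lambda_j\big(\Phi_{z_j}(H_{z_j})-f_{z_j}\big)\Big\|\le C\mathcal N .$$
By Property 2 and Lemma 1, every point of $O_z$ has a ball around it on which $\Phi_z$ is within $C\mathcal N$ of an affine function in $L^2$. The balls and constants do not depend on $f$.

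On overlapping balls, the coefficients of these affine functions differ by $O(\mathcal N)$. The set $O_z$ is connected by Property 1, so finite chains of balls join any compact subset to one fixed ball. There is consequently one affine function that approximates $\Phi_z$ within $O(\mathcal N)$ on each compact subset of $O_z$.

Lemma 1 gives a common slope for each triple. The slopes for different $z$ therefore differ by $O(\mathcal N)$, and we replace them by one $\beta$. Put $\rho_z=f_z-c_z-\beta^\top H_z$.

Suppose that $x\in\bar\Omega$ satisfies $\operatorname{rank}J_z(x)=k$ and $H_z(x)\in O_z$. Then $H_z$ maps a small neighborhood $A$ of $x$ into a compact subset of $O_z$, and it pushes Lebesgue measure on $A$ to a bounded density. Therefore
$$\|\rho_z\|_{L^2(A\cap\Omega)}\le C\mathcal N. \tag{8}$$
Part (a) follows with $\Omega_Z=\bigcap_{z\in Z}\Omega_z$ by taking a finite cover of $K$.

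For part (b), Equation (7) shows that $\sum_j\lambda_j\rho_{z_j}$ is constant for every triple. This constant is $O(\mathcal N)$ by part (a). Hence (8) for two scales implies (8) for every scale in $Z$. If $|Z|\ge k+2$, Property 3 supplies two such scales at every $x\in\bar\Omega$. Compactness of $\bar\Omega$ completes the proof. ∎

### A.4 Proof of Theorem 2

The argument is modeled on the proof of Korn's inequality by negative norms. Let $\|\cdot\|_{-s}$ be the norm of $W^{-s,2}(\Omega)$. Nečas's inequality [12], combined with Rellich compactness, states that on a bounded connected smooth domain
$$\min_c\|u-c\|_{-s}\le C\|\nabla u\|_{-s-1},\qquad u\in W^{-s,2}(\Omega),\quad s=0,1. \tag{9}$$

Let $P_z(x)$ be the orthogonal projection onto $\ker J_z(x)$. It is smooth on $\bar\Omega$, and $\sum_{z\ne z_*}P_z$ has a smooth inverse. Every square integrable function of $H_z$ is annihilated by $P_z\nabla$ in distributions. Hence $\|P_z\nabla f_z\|_{-1}\le C\mathcal N$.

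Define $\xi=(J_{z_*}J_{z_*}^\top)^{-1}J_{z_*}\nabla f_{z_*}$. By (1), we can write
$$\nabla f_z-J_z^\top\xi=\tau_0+(z-z_*)\tau_1,\qquad\tau_0=P_{z_*}\nabla f_{z_*}.$$
Multiplying by $P_z$ gives $\|P_z\tau_1\|_{-1}\le C\mathcal N$ for $z\ne z_*$. Summing over these $z$ bounds $\tau_1$. Thus
$$\|\nabla f_z-J_z^\top\xi\|_{-1}\le C\mathcal N,\qquad z\in Z. \tag{10}$$

Taking the curl gives $\|J_z^\top D\xi-(D\xi)^\top J_z\|_{-2}\le C\mathcal N$. Multiply on the right by $P_z$ and on the left by $(J_zJ_z^\top)^{-1}J_z$ to get $\|(D\xi)P_z\|_{-2}\le C\mathcal N$. Summing again gives $\|D\xi\|_{-2}\le C\mathcal N$.

By (9), some constant vector $\beta$ satisfies $\|\xi-\beta\|_{-1}\le C\mathcal N$. Equation (10) now gives $\|\nabla(f_z-\beta^\top H_z)\|_{-1}\le C\mathcal N$. A second use of (9) finishes the proof. ∎

### A.5 Proof of Theorem 3

Write $h=(1,H_z)$ and $\widehat h=(1,\widehat H)$ as columns. Under each hypothesis, $\mathcal L\le C\mathcal N$ and $J_z$ has rank $k$ almost everywhere. The Gram matrix of $h$ is thus invertible in both populations. Let $\Sigma$ be the trial Gram matrix, with least eigenvalue $\kappa>0$.

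Let $\theta^\top h$ be the observational $L^2$ projection of $f_z$. Then $\|f_z-\theta^\top h\|\le C\mathcal N$, and $|\theta|\le C$ because $|f_z|\le1$. By Assumptions 1 and 2, the trial $L^2$ norm is at most a constant times $\|\cdot\|$.

The matrix $\widehat\Sigma=m^{-1}\sum_i\widehat h(X_i)\widehat h(X_i)^\top$ consequently satisfies $\mathbb E|\widehat\Sigma-\Sigma|^2\le C(1/m+r(n)^2)$. Its least eigenvalue falls below $\kappa/2$ with probability at most $C(1/m+r(n)^2)$. On that event, truncation bounds the squared error by four.

Otherwise,
$$\widehat\theta-\theta=\widehat\Sigma^{-1}\frac1m\sum_i\widehat h(X_i)\Big[\big(U_i-f_z(X_i)\big)+(f_z-\theta^\top h)(X_i)+\theta^\top(h-\widehat h)(X_i)\Big],$$
with $|\widehat\Sigma^{-1}|\le2/\kappa$. Assumption 2 gives $\mathbb E(U_i\mid X_i)=f_z(X_i)$. The three averages therefore have mean squares $O(1/m)$, $O(\mathcal N^2)$ and $O(r(n)^2)$. Finally,
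$$\|\widehat f-f_z\|\le C|\widehat\theta-\theta|+C\|\widehat h-h\|+\|\theta^\top h-f_z\|,$$
which proves the bound. ∎
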